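\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\cO{\mathcal{O}}
\newcommand\tO{\widetilde{\mathcal{O}}}
\newcommand\cF{\mathcal{F}}
\newcommand\cV{\mathcal{V}}
\newcommand\cP{\mathcal{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Hierarchical Reachability-Augmented Dual Dynamic Programming: Linear Convergence in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal path parameterization (OPP) assigns a time law to a fixed path under kinodynamic constraints. Wang, Yan, Hu, and Li proved that reachability-augmented dual dynamic programming (RDDP) converges to the global optimum of convex OPP and to Karush-Kuhn-Tucker (KKT) points of non-convex OPP. Their theorems give no rate and require Lipschitz control bounds. The non-convex theorem also requires locally exact reachable sets, which polygons cannot provide along a curved boundary. This paper removes these three limitations with a modified process, hierarchical RDDP (HRDDP). Consider any feasible convex OPP of fixed order with $N$ stages and stage costs of range at most $M$. Given exact reachable sets, HRDDP returns a feasible trajectory with certified gap $\varepsilon\le M$ after $\cO(N\log(NM/\varepsilon))$ single-stage convex subproblems. This count is optimal for deterministic methods, already at second order, and the remaining arithmetic exceeds it only by a factor polylogarithmic in $N$. No Lipschitz constant or constraint qualification is involved. Without reachable sets, the bounds hold with a logarithmic dependence on a feasibility margin. For non-convex OPP, KKT convergence is proved without local exactness, at nearly linear cost per outer iteration.
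\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ptimal} path parameterization (OPP) decides how fast a robot should move at each point of a prescribed path. After discretization, it is an optimal control problem with many stages and a very small state: one coordinate at second order (OPP2) \cite{verscheure}, and two at third order (OPP3) \cite{debrouwere}.

Wang, Yan, Hu, and Li \cite{wang} exploit this structure in reachability-augmented dual dynamic programming (RDDP). Each loop produces a feasible trajectory and a lower bound on the optimal cost. For convex OPP, the gap between them tends to zero \cite[Theorem 2]{wang}. For non-convex OPP, accumulation points satisfying a refined Slater condition are Karush-Kuhn-Tucker (KKT) points \cite[Theorem 3]{wang}. These theorems leave three questions.
\begin{enumerate}
\item \textbf{Rate}: How much computation does a given gap require?
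\item \textbf{Regularity}: Can one drop the Lipschitz continuity of the admissible control bounds \cite[Assumption 2]{wang}?
\item \textbf{Curved boundaries}: Can one drop local exactness of the conservative reachable sets? Finitely many vertices cannot enforce it on a curved boundary \cite[Section V-B3]{wang}.
\end{enumerate}
This paper answers all three for a modified process. Throughout, $N\ge2$ is the number of stages and $m$ is the order. The symbol $\cO$ hides constants depending only on $m$, and $\tO$ also hides a power of $\log 2N$ whose exponent depends only on $m$.

\begin{table*}[!t]
\centering
\caption{Guarantees for convex chains of fixed order. Problem-dependent constants are suppressed, and the type of stage call differs between rows.}
\label{tab:related}
\begin{tabular}{llll}
\toprule
Method & Regularity required & Stage calls & Other computation\\ \midrule
RDDP, exact reachable sets \cite{wang} & Lipschitz data and control bounds & No bound & No bound\\
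Dual dynamic programming \cite{zhang} & Exact Lipschitz penalization & $\cO(N^2(N/\varepsilon)^{m-1})$ & --\\
Decomposable minimization \cite{dong22} & Lipschitz summands & $\cO(N\log(N/\varepsilon))$ & Polynomial\\
Small-treewidth solvers \cite{dong21,gu} & Barriers, strict feasibility & -- & Nearly linear, randomized\\
\textbf{HRDDP, exact reachable sets} & Bounded costs & $\cO(N\log(N/\varepsilon))$ & Nearly linear, deterministic\\ \bottomrule
\end{tabular}
\end{table*}

\subsection{Related Works}

\subsubsection{OPP solvers}
Convex and sequential convex programming handle general objectives by treating all stages at once \cite{verscheure,debrouwere}. Reachability analysis works stage by stage, but is designed for minimum time \cite{pham}. A recent banded interior-point method addresses the jerk-limited minimum-time problem with linear cost per iteration \cite{jerk}. The closest work is \cite{wang}, from which we take the formulation, the form of the certificate, and the outer loop for non-convex problems.

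\subsubsection{Dual Dynamic Programming (DDP)}
DDP goes back to \cite{pereira}. Lan \cite{lan} and Zhang and Sun \cite{zhang} bounded its iteration count by polynomials in $N$ and $1/\varepsilon$ in fixed dimension. Lecl\`ere \cite{leclere} obtained such bounds for randomly sampled forward passes. Barros et al.\ \cite{barros} gave a dimension-free bound whose exponent in $1/\varepsilon$ is exponential in $N$. None of these bounds for general convex stages is logarithmic in $1/\varepsilon$.

\subsubsection{Structured convex optimization}
Dong et al.\ \cite{dong22} minimize a sum of $N$ Lipschitz convex functions, each of a bounded number of variables, with $\cO(N\log(N/\varepsilon))$ subgradient calls. They note that their running time carries a further polynomial factor. Nearly linear time is known for linear and semidefinite programs of small treewidth \cite{dong21,gu}. The underlying framework treats convex blocks through self-concordant barriers, given or approximated, and its bounds depend on an inner radius of the feasible region. These works allow more general couplings than a chain. See Table~\ref{tab:related}.

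\subsection{Key Ideas and Challenges}

The first difficulty is that value functions may have unbounded slopes. We therefore never differentiate them. Each stage keeps one simplex inside the epigraph of its cost, as in Dantzig-Wolfe decomposition \cite{dantzig}. Either this simplex certifies a cut, or one vertex can be exchanged so that a volumetric potential drops by a constant. The exchange is a polar form of the method of Yamnitsky and Levin \cite{yamnitsky}. Charging oracle calls and path-following steps to one potential is an idea of \cite{dong22}.

The second difficulty is that a backward recursion compounds its approximation losses $N$ times. We bracket the recursion as a balanced tree, as in time-parallel dynamic programming \cite{sarkka} and in \cite{dong21}. We also propagate reachable sets of \emph{variations} rather than of states. These sets are centrally symmetric, so they admit relative approximations with few vertices, in the manner of \cite{agarwal}. Only about $\log N$ losses compound. Steps are normalized in $\ell_1$ and applied lazily, following the flow algorithm of Chen et al.\ \cite{chen}.

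Finally, reachability takes the place of a constraint qualification. Restricting each stage to its reachable part always creates a relative margin of order $1/N$.

\subsection{Contributions and Comparison with Existing Methods}

We call the resulting process hierarchical RDDP (HRDDP).
\begin{enumerate}
\item \textbf{Linear convergence without regularity.} Theorem~\ref{thm:copp} replaces the limit in \cite[Theorem 2]{wang} by a gap bound that halves in every loop, with nearly linear total work. To our knowledge, no earlier method for general convex chains has nearly linear work with no dependence on conditioning.
\item \textbf{A matching lower bound.} Theorem~\ref{thm:lower} shows that the number of stage subproblems is optimal up to a constant factor.
\item \textbf{KKT convergence without local exactness.} Theorem~\ref{thm:gopp} gives the conclusions of \cite[Theorem 3]{wang} with neither local exactness nor Lipschitz control bounds.
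\end{enumerate}
The rates concern HRDDP and not the unchanged algorithm of \cite{wang}. We assume exact real arithmetic and exact solutions of stage subproblems. The hidden factors are large, and we make no claim about practical speed.

\section{Problem Formulation and Preliminaries}

This section states the two problem classes and the role of reachability. All proofs are in the Appendix.

\subsection{Formulation of OPP}

The discretized problem in \cite{wang} has states $x_k\in\R^{m-1}$, controls $u_k\in\R$, and dynamics $x_{k+1}=A_kx_k+b_ku_k$. Put $y_k=(x_k,u_k)\in\R^m$, $Ey_k=x_k$, and $T_k=[A_k\ b_k]$. Absorb the initial set into stage $0$. Eliminate $x_N$, and absorb the terminal set and cost into stage $N-1$. The problem becomes
\begin{equation}\label{eq:opp}
\begin{aligned}
\min_{\by}\quad &J(\by)=\sum_{k=0}^{N-1}L_k(y_k)\\
\text{s.t.}\quad &y_k\in\Gamma_k,\quad 0\le k<N,\\
&T_ky_k=Ey_{k+1},\quad 0\le k<N-1.
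\end{aligned}
\end{equation}
The sets $\Gamma_k$ are compact. The feasible set $\cF$ is assumed nonempty, and $J^\star$ is the optimal value. We write $\pi_k(\by)=y_k$.

\subsection{Problem Statement}

\begin{problem}[Convex OPP, COPP]\label{prob:copp}
Each $\Gamma_k$ is convex. Each $L_k$ is convex, lower semicontinuous, and bounded on $\Gamma_k$. A number $M>0$ with $\sup_{\Gamma_k}L_k-\min_{\Gamma_k}L_k\le M$ for all $k$ is given. Find a feasible trajectory and a certificate that it is $\varepsilon$-optimal.
\end{problem}

Every convex problem in \cite{wang} is of this form for some $M$. Overestimating $M$ has only a logarithmic cost.

\begin{problem}[General OPP, GOPP]\label{prob:gopp}
Here $\Gamma_k=\{y\in Q_k\cap\Omega_k\mid f_k(y)\le0\}$, where $\Omega_k$ is open and convex and the polyhedron $Q_k$ collects the affine constraints. The cost $L_k$ and the components of $f_k$ are given as differences of convex (DC) $\mathcal C^1$ functions on $\Omega_k$. Find a KKT point.
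\end{problem}

\subsection{Reachable Set and Value Function}

The value function $V_k^\star(x)$ is the optimal cost of stages $k,\dots,N-1$ from $x_k=x$. With $\mathcal R_0=\mathcal B_N=\R^{m-1}$, the forward and backward reachable sets are
\begin{align*}
\mathcal R_{k+1}&=\{T_ky\mid y\in\Gamma_k,\ Ey\in\mathcal R_k\},\\
\mathcal B_k&=\{Ey\mid y\in\Gamma_k,\ T_ky\in\mathcal B_{k+1}\}.
\end{align*}
They give the exact projections
\begin{equation}\label{eq:exact}
\pi_k(\cF)=\{y\in\Gamma_k\mid Ey\in\mathcal R_k,\ T_ky\in\mathcal B_{k+1}\}.
\end{equation}

\begin{definition}
\emph{Working sets} for COPP are compact convex sets $D_k$ with $\pi_k(\cF)\subset D_k\subset\Gamma_k$. A \emph{stage subproblem} takes $k$, $\beta\in\{0,1\}$, and $c\in\R^m$. It returns a minimizer of $\beta L_k(y)+c^\top y$ over $D_k$, together with the value of $L_k$ there.
\end{definition}

The choice $D_k=\pi_k(\cF)$ uses exact reachable sets. Theorem 2 of \cite{wang} assumes the backward ones, and the forward ones come from the mirrored recursion. The choice $D_k=\Gamma_k$ uses no reachable sets.

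\begin{definition}
A point $z$ has \emph{depth} $\sigma\in(0,1]$ in a convex set $K$ if $z+\sigma(K-K)\subset K$. The working sets have depth $\sigma$ if some $\by\in\cF$ has $y_k$ of depth $\sigma$ in $D_k$ for every $k$.
\end{definition}

The sets may be lower-dimensional. Volumes are taken in the affine hull, and a point has volume one. Put $\kappa_n=2^{-n-1}/(n+1)$. The next lemma is a standard greedy rounding.

\begin{lemma}\label{lem:round}
Let $K\subset\R^n$ be compact and convex of dimension $r$, and let $v_0\in K$. With $2n$ linear minimizations over $K$, one finds among the returned points $v_1,\dots,v_r$ such that every $z\in K$ is uniquely
\[
z=v_0+\sum_{j=1}^rt_j(v_j-v_0),\qquad \|t\|_1\le2^r-1.
\]
The simplex $S=\conv\{v_0,\dots,v_r\}$ has $\vol S\ge2^{-r^2-r}\vol K$, and its centroid has depth $\kappa_n$ in $K$.
\end{lemma}

\begin{lemma}\label{lem:reach}
In Problem~\ref{prob:copp}, the working sets \eqref{eq:exact} have depth $\kappa_m/N$.
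\end{lemma}

\section{HRDDP for COPP with Global Optimality}

Some change to the process of \cite{wang} is needed once its Assumption 2 is dropped. Take $N=2$, $x_1=u_0\in[0,1]$, $x_1^2+u_1^2\le1$, and $J=u_1-u_0$; compare \cite[Example 1]{zhang}. Then $V_1^\star(x)=-\sqrt{1-x^2}$. After a cut at $x=0$, the trial state is $x_1=1$. No subgradient exists there, so the next RDDP loop is undefined.

\subsection{HRDDP Process}

The core of HRDDP solves a chain with linear cost:
\begin{equation}\label{eq:chain}
\begin{aligned}
C^\star=\min_{\bz}\quad&C(\bz)=\sum_{k=0}^{N-1}c_k^\top z_k\\
\text{s.t.}\quad&z_k\in K_k,\quad \widehat T_kz_k=\widehat Ez_{k+1}.
\end{aligned}
\end{equation}
The coupling is imposed for $k<N-1$, and the linear maps $\widehat T_k,\widehat E$ take values in $\R^d$ with $d\le m$. The compact convex sets $K_k\subset\R^{m+1}$ are accessed by linear minimization. Fix
\begin{gather*}
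\nu=m+2,\qquad \theta=\frac1{4\nu},\qquad \alpha=\frac\theta{16},\\
H=\lceil\log_2N\rceil+1,\qquad \eta=\frac1{2H}.
\end{gather*}
Each loop also has a parameter $\mu>0$.

\subsubsection{Stage Simplices}
Stage $k$ stores a simplex $S_k\subset K_k$ with the same affine hull as $K_k$. It has at most $\nu$ vertices $v_{kj}$, with \emph{base weights} $\lambda_{kj}>0$ summing to one. Omitting $k$, define affine functions $a_j$ on the affine hull by
\begin{equation}\label{eq:bary}
w=\sum_j\lambda_ja_j(w)v_j,\qquad\sum_j\lambda_ja_j(w)=1.
\end{equation}
The stage is \emph{centered} if
\begin{equation}\label{eq:centered}
a_i(w)\le2\sum_ja_j(w)\quad\text{for all $i$ and all $w\in K_k$}.
\end{equation}
This is tested with at most $\nu$ linear minimizations.

Suppose that $w$ violates \eqref{eq:centered}. Write $a_j=a_j(w)$, choose $i$ with $a_i$ largest, and put $t=1/(8\nu^2a_i)$. An \emph{exchange} replaces the weights and the vertex $v_i$ by
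\begin{equation}\label{eq:exchange}
\begin{aligned}
\lambda_j'&=\lambda_j(1-ta_j)\quad(j\ne i),\\
\lambda_i'&=\lambda_i(1-ta_i)+t,\\
v_i'&=\big(\lambda_i(1-ta_i)v_i+tw\big)/\lambda_i'.
\end{aligned}
\end{equation}
To \emph{center} a stage is to repeat exchanges until \eqref{eq:centered} holds.

\subsubsection{Reachable Sets of Variations}
Halve the list of stages recursively. This gives a binary tree with at most $H$ levels, whose nodes are blocks $I=\{k^-,\dots,k^+\}$. A \emph{variation} on $I$ is a vector $h=(h_{kj})_{k\in I,\,j}$ such that $\sum_j\lambda_{kj}h_{kj}=0$ for each $k$, and such that the displacements
\[
\delta z_k=\sum_j\lambda_{kj}h_{kj}v_{kj}
\]
satisfy the couplings inside $I$. Its \emph{signature} is $(\xi,\zeta,\gamma)\in\R^{2d+1}$, where
\begin{gather*}
\xi=\widehat E\,\delta z_{k^-},\qquad\zeta=\widehat T_{k^+}\delta z_{k^+},\\
\gamma=\sum_{k\in I}\sum_j\big(\lambda_{kj}c_k^\top v_{kj}/\mu-1\big)h_{kj}.
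\end{gather*}
Node $I$ stores a finite list $W_I=-W_I$ of signatures of variations with $\|h\|_1\le1$. At a leaf, these variations form a polytope. The leaf stores all its vertices with their signatures.

At an internal node, let the children have entries $(\xi_i,\zeta_i,\gamma_i)$ on the left and $(\xi_j',\zeta_j',\gamma_j')$ on the right. A \emph{recipe} is a pair $s,s'\ge0$ with
\begin{equation}\label{eq:recipe}
\sum_is_i+\sum_js_j'=1,\qquad\sum_is_i\zeta_i=\sum_js_j'\xi_j'.
\end{equation}
It combines the children's variations into a variation on $I$ with $\|h\|_1\le1$ and signature
\[
\Big(\sum_is_i\xi_i,\ \sum_js_j'\zeta_j',\ \sum_is_i\gamma_i+\sum_js_j'\gamma_j'\Big).
\]
The \emph{candidates} are the signatures of the vertices of the polytope \eqref{eq:recipe}. They form a nonempty symmetric set, because both lists are symmetric.

To build $W_I$, apply Lemma~\ref{lem:round} to the convex hull of the candidates with $v_0=0$. This gives a basis of their span consisting of candidates. In that basis, divide the span into cubes of side $\eta/(2d+1)$. Keep the basis, one candidate from each occupied cube, and the negatives of all these. Each entry is stored with a recipe, so its variation is never written out.

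\subsubsection{Trial Pass}
Each node has a \emph{buffer}, which assigns a nonnegative coefficient to each entry of its list. The sum of these coefficients is its \emph{mass}. Let $e$ be the sum of all buffered variations, weighted by their coefficients. The \emph{current weights} are $\lambda_{kj}(1+e_{kj})$, and the current trajectory is
\[
z_k=\sum_j\lambda_{kj}(1+e_{kj})v_{kj}.
\]
There are three operations.
\begin{itemize}
\item A \emph{step} adds $\alpha$ to the coefficient of a root entry with $\gamma<-\theta/2$.
\item A \emph{push} empties an internal buffer into the buffers of its children, using the recipes. It preserves $e$ and the total mass.
\item A \emph{refresh} of leaf $k$ first pushes its ancestors, from the root downward. It then makes the current weights of stage $k$ its base weights and empties the leaf buffer. Finally, it centers the stage and rebuilds the lists of the leaf and its ancestors.
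\end{itemize}
A node is \emph{overfull} if it is internal with mass above $\alpha/(2H)$, or a leaf with mass above $\alpha/2$.

\subsubsection{Cut Slopes}
For $g,g'\in\R^d$, let
\[
\varphi_I(g,g')=\max_{(\xi,\zeta,\gamma)\in W_I}\big[\gamma+(g'^\top\zeta-g^\top\xi)/\mu\big].
\]
Set $g_0=g_N=0$ and descend from the root. At a node with children $I_1,I_2$, the slopes $g_{k^-}$ and $g_{k^++1}$ are already known. Choose the slope at the first stage of $I_2$ as a solution of
\begin{equation}\label{eq:slope}
\min_g\ \max\big\{\varphi_{I_1}(g_{k^-},g),\ \varphi_{I_2}(g,g_{k^++1})\big\}.
\end{equation}
This is a linear program in $d+1$ variables.

\subsubsection{Algorithms}
The operations above are combined as follows.

\begin{algo}[Linear chain]\label{alg:core}
The input is a feasible $\bz$ of \eqref{eq:chain} with known depth $\sigma_0$ at every stage, and a number $G>0$ with $C(\bz)-C^\star\le G$. For each $k$, take the simplex of Lemma~\ref{lem:round} for $K_k$, scale it by $\sigma_0$, and translate its centroid to $z_k$. Use it as $S_k$, with equal weights. For $p=0,1,\dots$, perform the following loop.
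\begin{enumerate}
\item Set $\mu=2^{-p}G/(2\nu N)$. Center all stages and build all lists, with empty buffers.
\item While a step is possible, make one. After each step, push overfull internal nodes and refresh overfull leaves until no node is overfull.
\item Compute the slopes by \eqref{eq:slope}.
\item Push all buffers to the leaves and absorb them into the base weights. Output $\bz$ and the slopes.
\end{enumerate}
\end{algo}

\begin{algo}[HRDDP for COPP]\label{alg:copp}
The input is Problem~\ref{prob:copp} with working sets $D_k$.

\emph{Phase I.} Use Lemma~\ref{lem:round} to find $y_k^{\rm c}$ of depth $\kappa_m$ in $D_k$. Let $\rho_k=Ey_{k+1}^{\rm c}-T_ky_k^{\rm c}$, with $\rho_{N-1}=0$. Form the chain with $K_k=D_k\times[-1,3]$ and
\[
\widehat E(y,\tau)=(Ey,\tau),\qquad\widehat T_k(y,\tau)=(T_ky+\tau\rho_k,\tau).
\]
Its cost is the common value $\tau$. Run Algorithm~\ref{alg:core} from $z_k=(y_k^{\rm c},1)$, with $\sigma_0=\kappa_m$ and $G=2$. Stop at the first loop $i$ whose output $(\by,\tau)$ has $\tau\le-2^{-i}$. Put
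\[
t^\circ=\frac{|\tau|}{1+|\tau|},\qquad\by^\circ=(1-t^\circ)\by+t^\circ\by^{\rm c}.
\]

\emph{Phase II.} Let $l_k=\min_{D_k}L_k$. Form the chain with
\[
K_k=\{(y,\ell)\mid y\in D_k,\ L_k(y)\le\ell\le l_k+2M\},
\]
the couplings of \eqref{eq:opp}, and cost $\sum_k\ell_k$. Run Algorithm~\ref{alg:core} from $z_k=(y_k^\circ,l_k+\frac32M)$, with $\sigma_0=t^\circ\kappa_m$ and $G=2NM$. After loop $p$, return the $y$-part $\by^p$ of the output. Also return the cuts given by $\cV_N^p=0$ and the backward pass
\begin{equation}\label{eq:cut}
\cV_k^p(x)=g_k^\top x+\min_{y\in D_k}\big[L_k(y)+\cV_{k+1}^p(T_ky)-g_k^\top Ey\big].
\end{equation}
\end{algo}

In \eqref{eq:cut} the slope is prescribed and the intercept is optimized, as in the Lagrangian-type cuts of \cite{zou}. Such a cut always exists. Since $g_0=0$, the function $\cV_0^p$ is a constant.

\subsection{Global Optimality Guarantee}

The analysis rests on one property of an exchange and one property of the lists.

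\begin{lemma}\label{lem:exchange}
An exchange yields a simplex in $K_k$ with the same affine hull and positive weights summing to one. It preserves $\sum_j\lambda_jv_j$, and it increases $\log(\vol S_k\prod_j\lambda_j)$ by at least $1/(32\nu^2)$.
\end{lemma}

\begin{lemma}\label{lem:list}
Every list has $\cO(H^{2d+1})$ entries. Building a list, pushing a buffer, and solving \eqref{eq:slope} each take $\tO(1)$ operations. The minimum in \eqref{eq:slope} is attained and is at most $(1+\eta)\varphi_I(g_{k^-},g_{k^++1})$.
\end{lemma}

\begin{proposition}\label{prop:core}
Loop $p$ of Algorithm~\ref{alg:core} terminates with a feasible $\bz$. With $\psi_k(w)=c_k^\top w+g_{k+1}^\top\widehat T_kw-g_k^\top\widehat Ew$, it holds that
\begin{equation}\label{eq:coregap}
C(\bz)-C^\star\le C(\bz)-\sum_k\min_{K_k}\psi_k\le2^{-p}G.
\end{equation}
Loops $0,\dots,p$ use $\cO(N(p+\log(2/\sigma_0)))$ linear minimizations and $\tO(N(p+\log(2/\sigma_0)))$ other operations in total. The storage is $\tO(N)$.
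\end{proposition}

Applying this proposition to the two phases gives the main result.

\begin{theorem}\label{thm:copp}
Consider Problem~\ref{prob:copp} with working sets of depth $\sigma$, which need not be known. Phase I of Algorithm~\ref{alg:copp} stops at a loop $i\le\lceil\log_2(3/\sigma)\rceil$, and the following statements hold for every $p\ge0$.
\begin{enumerate}
\item The trajectory $\by^p$ is feasible. Moreover, $\cV_k^p(x)\le V_k^\star(x)$ whenever $x$ is the $k$-th state of a feasible trajectory.
\item The certified gap satisfies
\begin{equation}\label{eq:main}
\cV_0^p\le J^\star\le J(\by^p)\le\cV_0^p+2^{1-p}NM.
\end{equation}
\item The whole computation up to loop $p$ uses $\cO(N(p+\log(2/\sigma)))$ stage subproblems, $\tO(N(p+\log(2/\sigma)))$ other operations, and $\tO(N)$ storage.
\end{enumerate}
In particular, take the exact working sets \eqref{eq:exact} and $0<\varepsilon\le M$. Then \emph{every} instance of Problem~\ref{prob:copp} is solved to certified gap $\varepsilon$ with
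\[
\cO\big(N\log(NM/\varepsilon)\big)
\]
stage subproblems and $\tO(N\log(NM/\varepsilon))$ other operations.
\end{theorem}

The next theorem shows that this count cannot be improved in general. A similar bound for subgradient calls appears in \cite[Theorem 1.3]{dong22}.

\begin{theorem}\label{thm:lower}
Let $m=2$ and let $N$ be even. Consider a deterministic algorithm that knows the constraints and accesses the costs only through stage subproblems. If it returns a feasible $\varepsilon$-optimal trajectory for every instance of Problem~\ref{prob:copp}, then in the worst case it solves at least
\[
\frac N2\log_{100}\frac{NM}{400\,\varepsilon}
\]
stage subproblems.
\end{theorem}

\section{HRDDP for GOPP with KKT Convergence}

We now place Algorithm~\ref{alg:copp} inside the DC iteration of \cite{wang}.

\subsection{HRDDP Process with Inexact DC Decomposition}

For $f=f_1-f_2$ with $f_1,f_2$ convex, put
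\[
\overline f(y;\bar y)=f_1(y)-f_2(\bar y)-\nabla f_2(\bar y)^\top(y-\bar y).
\]
This function majorizes $f$, has the same value and gradient at $\bar y$, and is jointly continuous. For $\bar\by\in\cF$, let $\cP(\bar\by)$ be \eqref{eq:opp} with all $L_k$ and $f_k$ replaced in this way. Its objective is $\overline J(\cdot\,;\bar\by)$. Its feasible set contains $\bar\by$ and lies in $\cF$. Define the stationarity measure
\[
\chi(\bar\by)=J(\bar\by)-\min\cP(\bar\by)\ge0.
\]

\begin{definition}[{\cite{wang}}]
The \emph{refined Slater condition} holds at $\bar\by$ if $\cP(\bar\by)$ has a feasible point with $\overline f_k<0$ for all $k$.
\end{definition}

Let $Q$ be the polyhedron of trajectories satisfying the dynamics and $y_k\in Q_k$. Let $\mathcal A_k$ be the affine hull of $\pi_k(Q)$. These hulls are found once by linear programming, and that preprocessing is not counted below. The working sets for $\cP(\bar\by)$ are
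\begin{equation}\label{eq:dcsets}
D_k(\bar\by)=\{y\in Q_k\cap\Omega_k\cap\mathcal A_k\mid\overline f_k(y;\bar y_k)\le0\}.
\end{equation}
Let $M>0$ bound the range of $\overline L_k(\cdot\,;\bar y_k)$ on $\Gamma_k$ for all $k$ and $\bar\by\in\cF$. Such a bound exists by compactness.

\begin{algo}[HRDDP for GOPP]\label{alg:gopp}
The input is $\by^{(1)}\in\cF$ and positive integers $P_q\to\infty$. Put $\varepsilon_q=2^{1-P_q}NM$. For $q=1,2,\dots$, do the following.
\begin{enumerate}
\item Apply Algorithm~\ref{alg:copp} to $\cP(\by^{(q)})$ with the sets \eqref{eq:dcsets}. If Phase I has not stopped by loop $P_q$, abandon it. Otherwise, let the \emph{proposal} $\widehat\by$ be the output of loop $P_q$ of Phase II.
\item Choose $\by^{(q+1)}$ feasible for $\cP(\by^{(q)})$ with
\[
\overline J(\by^{(q+1)};\by^{(q)})\le\min\big\{J(\by^{(q)}),\ \overline J(\widehat\by;\by^{(q)})+\varepsilon_q\big\}.
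\]
The second term is omitted if there is no proposal.
\end{enumerate}
\end{algo}

The better of $\by^{(q)}$ and $\widehat\by$ is always a valid choice in step 2. In the setting of \cite{wang}, the first convexified problem is assumed feasible and supplies $\by^{(1)}$.

\subsection{Feasibility and KKT Convergence Guarantees}

The following lemma does the work that local exactness does in \cite{wang}.

\begin{lemma}\label{lem:slater}
If the refined Slater condition holds at $\by^\star\in\cF$, then there is $\sigma>0$ such that the working sets \eqref{eq:dcsets} have depth $\sigma$ for all $\bar\by\in\cF$ near $\by^\star$.
\end{lemma}

\begin{theorem}\label{thm:gopp}
For Problem~\ref{prob:gopp}, Algorithm~\ref{alg:gopp} has the following properties.
\begin{enumerate}
\item All iterates are feasible, and $J(\by^{(q)})$ is non-increasing. Step 1 uses $\cO(NP_q)$ stage subproblems and $\tO(NP_q)$ other operations.
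\item Every accumulation point at which the refined Slater condition holds is a KKT point of \eqref{eq:opp}.
\item If that condition holds at all accumulation points and $\sum_q\varepsilon_q<\infty$, then $\sum_q\chi(\by^{(q)})<\infty$. In particular, $\min_{j\le q}\chi(\by^{(j)})=o(1/q)$.
\end{enumerate}
\end{theorem}

One may take $P_q=\lceil2\log_2(q+1)\rceil$. Part 3 is the usual telescoping rate of exact DC iterations \cite{yurtsever}, here retained at nearly linear cost per iteration.

\section{HRDDP for OPP2 and OPP3}

\subsection{HRDDP for COPP2}

For $m=2$, the reachable sets are intervals. Their endpoints require at most $4N$ two-dimensional convex programs \cite{pham,wang}. By \eqref{eq:exact}, each working set is then $\Gamma_k$ with at most four more linear inequalities. Hence any feasible COPP2 is solved to gap $\varepsilon\le M$ by $\cO(N\log(NM/\varepsilon))$ two-dimensional convex programs, including those for reachability.

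\subsection{HRDDP for OPP3}

For $m=3$, exact reachable sets can be expensive to represent, and the last statement of Theorem~\ref{thm:copp} does not count that expense. The working sets \eqref{eq:dcsets} avoid them. Each stage subproblem then has three variables, the constraints of one stage, and at most three additional linear equalities. Each stage simplex has at most five vertices. By Lemma~\ref{lem:slater}, Theorem~\ref{thm:copp} applies under the refined Slater condition. Theorem~\ref{thm:gopp} holds whether or not the boundaries are curved.

\begin{remark}
Theorem~\ref{thm:gopp} also closes the gap left in \cite[Section V-B3]{wang} for the projection-based polygons. There, the reference state is merged into each conservative polygon by taking a convex hull. Merge the state of $\widehat\by$ as well. Both trajectories are feasible for $\cP(\by^{(q)})$, so backward induction shows that the polygons remain conservative. Any solution meeting the gap and descent requirements of \cite[Algorithm 2]{wang} is then a valid choice in step 2. Thus one extra vertex per polygon replaces local exactness.
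\end{remark}

\section{Conclusion}

HRDDP keeps the feasibility and gap certificates of RDDP and adds a linear rate with nearly linear total work. With exact reachable sets, its bounds depend only on the order, the number of stages, and the ratio of cost range to tolerance. Its number of stage subproblems is optimal among deterministic methods. For non-convex OPP, KKT convergence needs neither Lipschitz control bounds nor local exactness. Whether the hidden factors can be reduced enough for online use remains open.

\appendices
\section{Proofs of Theorems and Propositions}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Start with an empty list of vectors. In each of $n$ rounds, choose $c\ne0$ orthogonal to the list. With two linear minimizations, find $v\in K$ maximizing $|c^\top(v-v_0)|$. If the maximum is zero, append $c$. Otherwise append $v-v_0$, and make $v$ the next vertex.

The appended vector is not orthogonal to $c$, so the final list is a basis of $\R^n$. Vectors of the first kind are orthogonal to $K-v_0$. Those of the second kind therefore form a basis of the span of $K-v_0$.

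Let $c_i$ be the direction that produced $v_i$. Then $c_i^\top(v_j-v_0)=0$ for $j<i$, and $|c_i^\top(z-v_0)|\le|c_i^\top(v_i-v_0)|$ on $K$. Hence $|t_i|\le1+\sum_{j>i}|t_j|$, which gives $\|t\|_1\le2^r-1$.

It follows that $K$ lies in a cross-polytope of volume at most $2^{r^2+r}\vol S$. Also, all barycentric coordinates on $K$ have absolute value at most $2^r$. Adding an element of $\kappa_n(K-K)$ to the centroid changes each coordinate by at most $1/(n+1)$, so the result stays in $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
By Lemma~\ref{lem:round}, for each $k$ there is $\by^{[k]}\in\cF$ whose $k$-th component has depth $\kappa_m$ in $D_k=\pi_k(\cF)$. Their average $\by$ is feasible. For $w\in D_k-D_k$,
\[
y_k+\frac{\kappa_m}Nw=\frac1N\Big(y_k^{[k]}+\kappa_mw+\sum_{j\ne k}y_k^{[j]}\Big)\in D_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
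By \eqref{eq:bary}, $a_i>0$. Put $\beta=1/(8\nu^2)$. Since $ta_j\le\beta<1$, the new weights are positive and $v_i'$ lies between $v_i$ and $w$. By \eqref{eq:bary}, the sum of the weights changes by $-t+t=0$, and the weighted sum of the vertices changes by $-tw+tw=0$.

The $i$-th barycentric coordinate of $v_i'$ in the old simplex is $\lambda_i/\lambda_i'$, and this is the ratio of the volumes. Hence $\vol S_k\prod_j\lambda_j$ is multiplied by
\[
\prod_{j\ne i}(1+\beta r_j),\qquad r_j=-a_j/a_i\ge-1.
\]
Since $a_i$ is largest, \eqref{eq:centered} fails for $i$. This means $\sum_{j\ne i}r_j>1/2$.

Lower the positive $r_j$, keeping them nonnegative, until the sum equals $1/2$. This only decreases the product. At most $\nu-2$ terms are negative, so now $|r_j|\le\nu$ and $\sum|r_j|\le2\nu$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the logarithm of the product is at least
\[
\beta/2-2\nu^2\beta^2=1/(32\nu^2).\qedhere
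\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
A leaf has $\cO(1)$ entries. At an internal node, Lemma~\ref{lem:round} bounds the coordinates of all candidates by a constant. So $\cO(H^{2d+1})$ cubes are occupied. Let $B=\cO(H^{2d+1})$ bound the list sizes.

System \eqref{eq:recipe} has $d+1$ equations. Each vertex therefore has at most $d+1$ nonzero coefficients, and the vertices can be enumerated in $\cO(B^{d+1})$ operations. Rounding takes $\cO(1)$ scans of the candidates. Locating a candidate's cube takes $\cO(H)$ comparisons, and a push takes $\cO(B)$ operations. Problem \eqref{eq:slope} has $\cO(B)$ constraints in fixed dimension, and such linear programs are solvable in deterministic linear time \cite{megiddo}.

Each candidate differs from a kept one by a vector whose coordinates have $\ell_1$ norm at most $\eta$. That vector lies in $\eta\conv W_I$, since $W_I$ contains the basis and its negatives. Thus all candidates lie in $(1+\eta)\conv W_I$.

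Now maximize $\gamma+(g_{k^++1}^\top\zeta-g_{k^-}^\top\xi)/\mu$ over the signatures of all recipes. The maximum occurs at a candidate, so it is at most $(1+\eta)\varphi_I(g_{k^-},g_{k^++1})$. Dualizing the second constraint of \eqref{eq:recipe} with multiplier $g/\mu$ gives exactly \eqref{eq:slope}. Linear programming duality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
\emph{Feasibility.} The initial simplices lie in $z_k+\sigma_0(K_k-K_k)\subset K_k$. Before each step, and at the end of step 2 of a loop, no node is overfull. Stage $k$ is affected only by the buffers on its path to the root, so at those times
\begin{equation}\label{eq:pending}
|e_{kj}|\le\frac\alpha2+H\frac\alpha{2H}=\alpha.
\end{equation}
A step adds $\alpha h$ to $e$, where $h$ is a variation on all stages with $\|h\|_1\le1$. The current weights thus remain positive and sum to one at each stage, and all couplings are preserved.

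Pushes and refreshes leave $\bz$ unchanged, by Lemma~\ref{lem:exchange}. A refresh of stage $k$ rebuilds exactly the lists whose blocks contain $k$, and their buffers are empty at that moment. All other entries and buffers keep their meaning. Hence $\bz$ is always feasible. Between operations, every stage is centered with respect to its base weights.

\emph{Descent.} Define
\[
\Psi=\frac{C(\bz)-C^\star}\mu-\sum_k\log\Big(\frac{\vol S_k}{\vol K_k}\prod_j\lambda_{kj}(1+e_{kj})\Big).
\]
Then $\Psi\ge0$. By Lemma~\ref{lem:round}, initially $\Psi=\cO(N\log(2/\sigma_0))$. Pushing buffers and absorbing them into base weights do not change $\Psi$. An exchange occurs only at a stage where $e$ vanishes, and it lowers $\Psi$ by at least $1/(32\nu^2)$. A step changes $\Psi$ by
\[
\alpha\gamma+\sum_{k,j}\int_0^\alpha h_{kj}\,\frac{e_{kj}+th_{kj}}{1+e_{kj}+th_{kj}}\,\mathrm dt.
\]
By \eqref{eq:pending}, the fraction has absolute value at most $2\alpha/(1-2\alpha)\le4\alpha$. The change is therefore at most $-\alpha\theta/2+4\alpha^2=-\theta^2/64$. In particular, each loop has finitely many steps and exchanges.

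\emph{Maintenance.} Suppose $n_{\rm s}$ steps have been made. They inject total mass $\alpha n_{\rm s}$, and mass only moves downward. A push of an overfull node moves more than $\alpha/(2H)$ of it down one level. So there are at most $2H^2n_{\rm s}$ such pushes. A refresh removes more than $\alpha/2$, so there are at most $2n_{\rm s}$ refreshes. Each causes at most $H$ further pushes and $H$ rebuilds. Overfull nodes are found by checking only the nodes that receive mass. Thus each loop terminates. Apart from centering, the maintenance costs $\tO(n_{\rm s})$ by Lemma~\ref{lem:list}.

\emph{Certificate.} When no step is possible, symmetry of the root list gives $\varphi_{\rm root}(0,0)\le\theta/2$. By Lemma~\ref{lem:list} and $(1+\eta)^H<2$, every leaf satisfies $\varphi_{\{k\}}(g_k,g_{k+1})\le\theta$. Omit $k$ from the simplex data, taken before step 4. Since a leaf list is exact,
\[
\sum_j\big(\lambda_j\psi_k(v_j)/\mu-1\big)h_j\le\theta\|h\|_1
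\quad\text{if }\sum_j\lambda_jh_j=0.
\]
Extend this linear functional from the hyperplane without increasing its norm. The extension differs from the displayed coefficient vector by a multiple of $\lambda$. So there are $\omega_k\in\R$ and $\vartheta_j\in[-\theta,\theta]$ with
\[
\lambda_j\big(\psi_k(v_j)-\omega_k\big)=\mu(1+\vartheta_j).
\]
By \eqref{eq:bary}, every $w\in K_k$ satisfies
\begin{equation}\label{eq:slack}
\psi_k(w)-\omega_k=\mu\sum_j(1+\vartheta_j)a_j(w).
\end{equation}
Let $A=\sum_ja_j(w)$. Some $a_i(w)$ is positive, so \eqref{eq:centered} gives $A>0$ and
\[
\sum_j|a_j(w)|=2\sum_j\max\{a_j(w),0\}-A\le4\nu A.
\]
Since $4\nu\theta=1$, the right side of \eqref{eq:slack} is nonnegative. Thus $\min_{K_k}\psi_k\ge\omega_k$.

At $w=z_k$ we have $a_j=1+e_{kj}$. Then \eqref{eq:pending} and \eqref{eq:slack} give
\[
\psi_k(z_k)-\min_{K_k}\psi_k\le\mu\nu(1+\theta)(1+\alpha)\le2\nu\mu.
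\]
On every feasible trajectory, the slope terms in $\sum_k\psi_k$ cancel, so this sum equals $C$. Hence $\sum_k\min_{K_k}\psi_k\le C^\star$. Summing the last display over $k$ proves \eqref{eq:coregap}.

\emph{Counting.} By \eqref{eq:coregap}, halving $\mu$ raises $\Psi$ by $(C(\bz)-C^\star)/\mu\le2\nu N$. Loops $0,\dots,p$ therefore contain $\cO(N(p+\log(2/\sigma_0)))$ steps and exchanges in total. Each test of \eqref{eq:centered} either causes an exchange or ends a centering. There are at most $N(p+1)+2n_{\rm s}$ centerings. Initialization uses $\cO(N)$ linear minimizations, and the remaining work is $\tO(N)$ per loop. This proves both operation counts. The tree has fewer than $2N$ nodes, each of size $\tO(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copp}]
\emph{Phase I.} The starting point is feasible by the definition of $\rho_k$. It has depth $\kappa_m$, because $1$ has depth $1/2$ in $[-1,3]$. Its cost exceeds the optimum by at most $2$. A linear minimization over $K_k$ is one stage subproblem with $\beta=0$. So Proposition~\ref{prop:core} applies.

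Let $\widetilde\by\in\cF$ have depth $\sigma$. The trajectory $\widetilde\by+\sigma(\widetilde\by-\by^{\rm c})$ lies in the working sets and satisfies the Phase I couplings with $\tau=-\sigma$. Hence loop $i$ outputs $\tau\le-\sigma+2^{1-i}$. This is at most $-2^{-i}$ once $2^i\ge3/\sigma$.

At the stopping loop, $(1-t^\circ)\tau+t^\circ=0$, so $\by^\circ\in\cF$. By convexity, $y_k^\circ$ has depth $t^\circ\kappa_m$ in $D_k$. Since $2^{-i}\le|\tau|\le1$,
\begin{equation}\label{eq:depth}
t^\circ\kappa_m\ge2^{-i-1}\kappa_m.
\end{equation}

\emph{Phase II.} The set $K_k$ is compact and convex. It contains $D_k\times[l_k+M,l_k+2M]$ and lies in $D_k\times[l_k,l_k+2M]$. Since $t^\circ\kappa_m\le1/4$, the starting point has depth $t^\circ\kappa_m$. Its cost exceeds the optimum by at most $\frac32NM$.

Minimizing $c^\top y+c'\ell$ over $K_k$ takes one stage subproblem. If $c'>0$, minimize $L_k(y)+c^\top y/c'$ and set $\ell=L_k(y)$. Otherwise, minimize $c^\top y$ and set $\ell=l_k+2M$. Proposition~\ref{prop:core} and \eqref{eq:depth} now give feasibility of $\by^p$ and part 3.

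By \eqref{eq:cut}, $\cV_k^p(Ey)\le L_k(y)+\cV_{k+1}^p(T_ky)$ on $D_k$. Let $x$ be the $k$-th state of a feasible trajectory. Every feasible continuation from $x$ extends to an element of $\cF$, so it lies in the working sets. Summing the inequality along it gives $\cV_k^p(x)\le V_k^\star(x)$. In particular, $\cV_0^p\le J^\star$.

Unrolling \eqref{eq:cut} gives $\cV_0^p=\sum_k\min_{K_k}\psi_k$. Since $J(\by^p)\le C(\bz)$, inequality \eqref{eq:coregap} proves \eqref{eq:main}. The last statement follows from Lemma~\ref{lem:reach} with $p=\lceil\log_2(2NM/\varepsilon)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling, take $M=1$. Let $x_{k+1}=x_k+u_k$, and require only that all states lie in $[0,1]$. For $0\le i<N/2$, put
\[
L_{2i}(x,u)=\phi_i(x+u),\qquad L_{2i+1}(x,u)=\tfrac12(1-x)^2.
\]
Then $J=\sum_iF_i(x_{2i+1})$ with $F_i(x)=\phi_i(x)+\frac12(1-x)^2$. Each $\phi_i$ has the form
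\[
\phi(x)=\max_{g\in[0,1]}\Big(gx-\int_0^gX\Big),
\]
where $X:[0,1]\to[0,1]$ is non-decreasing with mean $1/2$. Thus $\phi$ is convex and $1$-Lipschitz, with values in $[0,1]$, $\phi(0)=0$, and $\phi(1)=1/2$.

A subproblem at stage $2i$ separates in the variables $x$ and $x+u$. It reveals something about $\phi_i$ only when it minimizes $\phi_i(x)-gx$ for some $g\in[0,1]$. In that case, $X(g)$ is a minimizer and $\phi_i(X(g))=gX(g)-\int_0^gX$.

For each $i$, an adversary keeps an interval $U=[l,l+w]$, initially $[0,1]$. Outside $U$, the function $X$ is fixed. On $U$, it may still be any non-decreasing function with values in $1-U$ and mean $1-l-w/2$. The answer to every $g\notin U$ is then determined.

In coordinates where $U$ and $1-U$ are both $[0,1]$, the adversary can shrink $U$ in two ways:
\begin{itemize}
\item to $[0.3,0.4]$, with $X=0.05$ on its left and $X=0.7$ on its right;
\item to $[0.6,0.7]$, with $X=0.3$ on its left and $X=0.95$ on its right.
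\end{itemize}
Both preserve monotonicity and the mean $1/2$. At each query, the adversary chooses a subinterval that excludes $g$ and then answers. After $n_i$ queries, $w=10^{-n_i}$.

When the algorithm stops, the adversary shrinks $U$ once more, so that the returned $x_{2i+1}$ is at distance at least $10^{-n_i-1}$ from $1-U$. It then makes $X$ constant on $U$. If $g^\star$ is the midpoint of $U$, then $g^\star\in\partial\phi_i(1-g^\star)$, so $1-g^\star$ minimizes $F_i$. Strong convexity of $F_i$ and Jensen's inequality give, with $n=\sum_in_i$,
\[
\varepsilon\ge\frac12\sum_i100^{-n_i-1}\ge\frac N{400}\,100^{-2n/N}.
\]
Solving for $n$ gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slater}]
Let $\widetilde\by$ be a Slater point of $\cP(\by^\star)$. Move it slightly toward the relative interior of $Q$, so that it lies there and all strict inequalities persist. Linear maps commute with relative interiors \cite[Theorem 6.6]{rockafellar}. So $\widetilde y_k$ is in the relative interior of $\pi_k(Q)\subset Q_k$.

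By joint continuity of $\overline f_k$, there is $r>0$ such that, for all $\bar\by\in\cF$ near $\by^\star$ and all $k$,
\[
\{y\in\mathcal A_k\mid\|y-\widetilde y_k\|_2\le r\}\subset D_k(\bar\by).
\]
In particular, $\widetilde\by$ is feasible for $\cP(\bar\by)$. Differences of points of $D_k(\bar\by)$ are parallel to $\mathcal A_k$ and have length at most $\operatorname{diam}\Gamma_k$. Hence $\sigma=r/(r+\max_k\operatorname{diam}\Gamma_k)$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gopp}]
Feasibility and monotonicity follow from $f_k\le\overline f_k$ and $J\le\overline J$. Proposition~\ref{prop:core} applies to Phase I whatever the depth of the working sets. If Phase I stops by loop $P_q$, then \eqref{eq:depth} gives Phase II a starting depth of at least $2^{-P_q-1}\kappa_m$. This proves the counts in part 1.

Whenever a proposal exists, \eqref{eq:main} and step 2 give
\begin{equation}\label{eq:dc}
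J(\by^{(q+1)})\le\min\cP(\by^{(q)})+2\varepsilon_q.
\end{equation}
Let $\by^{(q_i)}\to\by^\star$, where the refined Slater condition holds. By Lemma~\ref{lem:slater}, Theorem~\ref{thm:copp}, and $P_q\to\infty$, a proposal exists at iteration $q_i$ for all large $i$.

The limiting argument now follows \cite{wang}. Monotonicity gives $J(\by^{(q)})\to J(\by^\star)$. Any Slater point $\widetilde\by$ of $\cP(\by^\star)$ is feasible for $\cP(\by^{(q_i)})$ when $i$ is large. Passing to the limit in \eqref{eq:dc} yields $J(\by^\star)\le\overline J(\widetilde\by;\by^\star)$. Slater points are dense in the feasible set of $\cP(\by^\star)$, so $\by^\star$ solves that problem.

A solution of a differentiable convex program on an open domain has KKT multipliers if some feasible point satisfies all non-affine inequalities strictly \cite[Theorems 28.2 and 28.3]{rockafellar}. At $\by^\star$, the convexified and original functions have the same values and gradients. This proves part 2.

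Under the hypothesis of part 3, only finitely many iterations lack a proposal. Otherwise their reference points would have a convergent subsequence in the compact set $\cF$, contradicting the paragraph after \eqref{eq:dc}. For all large $q$, \eqref{eq:dc} therefore gives
\[
\chi(\by^{(q)})\le J(\by^{(q)})-J(\by^{(q+1)})+2\varepsilon_q.
\]
The right side is summable. The running minimum of $\chi$ is then non-increasing and summable, so it is $o(1/q)$.
\end{proof}

\end{document}
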